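# Sinkhorn-Balanced Importance Sampling for Band Matchings: A Threshold at Bandwidth $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sequential sampler that Sinkhorn-balances the remaining matrix at every step, applied to the permutations of $[n]$ with $-s\le \pi(i)-i\le t$. For comparable $s,t$ and large bandwidth $w=s+t+1$, the sample size needed to count these permutations is shown to be $\exp\Theta(n/w^2)$. A bounded number of samples therefore suffices exactly when $w$ is at least of order $\sqrt n$. The proof rests on a recursion for ratios of permanental minors that contracts uniformly in the length of the band.

## 1. Introduction

Sequential importance sampling counts perfect matchings by building random matchings one edge at a time and averaging the reciprocals of their probabilities. For band graphs, Tsao [17] obtained "almost-perfect" step probabilities from the Perron vector of a transfer matrix. He also remarked that Sinkhorn balancing seems to help but does not reproduce them. The transfer matrix has $\binom{s+t}{t}$ states and is unusable for wide bands, while balancing remains practical. How wide must the band be before balancing, like the Perron vector, needs only a bounded number of samples? This paper shows that the answer is $\sqrt n$.

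Section 2 reviews earlier work and Section 3 states the results. Sections 4, 5 and 6 prove them, with the technical lemmas deferred to the Appendix.

### 1.1. Band graphs

For $s,t\ge1$, the *type-$(s,t)$ graph* has rows $1,\dots,n$, columns $1',\dots,n'$, and an edge $(i,j')$ whenever $-s\le j-i\le t$. Its *bandwidth* is $w=s+t+1$. For a graph $H$, let $Z(H)$ be the number of perfect matchings and $\nu_H$ the uniform distribution on them. For the type-$(s,t)$ graph these are written $Z$ and $\nu$.

### 1.2. Importance sampling

Given independent matchings $X_1,\dots,X_N$ with law $\mu$, put $\rho=d\nu/d\mu$ and
$$\hat Z_N=\frac1N\sum_{a=1}^N\mu(X_a)^{-1}=\frac ZN\sum_{a=1}^N\rho(X_a).$$
This estimate of $Z$ is unbiased. Chatterjee and Diaconis [4] showed that the required sample size is about $e^L$, where $L=\mathbb E_\nu\log\rho$, provided $\log\rho$ is concentrated.

### 1.3. Sinkhorn balancing

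A fully indecomposable nonnegative matrix has a unique doubly stochastic rescaling by positive row and column factors [16]. Beichl and Sullivan [3] used this to guide the sampler. In top-down order their method reads as follows.

**Algorithm 1.1.** For $i=1,\dots,n$:

- If column $(i-s)'$ exists and is unmatched, match $i$ to it. Such a step is *forced*.
- Otherwise, rescale the adjacency matrix of the unmatched vertices to be doubly stochastic, and draw the partner of $i$ from its first row.

The algorithm is not exact. For $s=t=1$ and $n=3$ it chooses $\pi(1)=1$ with probability $(\sqrt5-1)/2$, and the correct value is $2/3$.

## 2. Related Work

Chung, Diaconis and Graham [7], Diaconis and Kolesnik [8], and Tsao [17] analyze sequential samplers on bands of fixed width. There, uniform choices cost exponentially many samples and tuned choices cost a bounded number.

At the other extreme, Alimohammadi, Diaconis, Roghani and Saberi [1] treat graphs of minimum degree above $(\frac12+\lambda)n$. They balance once, use a random order, and prove that polynomially many samples suffice. Dufossé et al. [9] and Elbek et al. [11] bound the second moment of the rebalanced sampler in terms of the scaling factors of the instance. Chen and Liu [6] compare related proposals experimentally. McCullagh [15] gives sharp asymptotics for permanents of doubly stochastic matrices near the uniform matrix, a regime that excludes long bands. None of these works determines the cost on bands with $1\ll w\ll n$.

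Markov chain methods approximate $Z$ in polynomial time for every $w$ [5, 10, 13]. The results below concern the sequential sampler and are not a new complexity bound for that problem.

The proof borrows three ideas. Recursions on vertex-deleted subgraphs underlie the correlation decay method for matchings [2]. Comparing ratios of counts with the fixed point of a contracting recursion is the method of Liebenau and Wormald [14]. The product form of the edge probabilities on staircase boards is classical; see Hwang [12]. The additional ingredient here is the conservation of the number of edges crossing a cut, which gives contraction although the graph is far from an expander.

## 3. Results

Fix $\kappa\ge1$ and assume throughout that $1/\kappa\le s/t\le\kappa$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\kappa$.

**Theorem 3.1.** *Let $\mu$ be the law of Algorithm 1.1.*

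1. *For all $n$ and $w$, $\ \mathbb E_\mu\rho^2\le\exp(Cn/w^2)$.*
2. *If $w\ge C$ and $n\ge10w$, then $\mathbb E_\mu\rho^{3/4}\le\exp(-cn/w^2)$.*

*In particular, $L\asymp n/w^2$ under the assumptions of part 2.*

**Corollary 3.2.** *Under the respective assumptions,*
$$\mathbb P\big(|\hat Z_N/Z-1|>\alpha\big)\le\frac{e^{Cn/w^2}-1}{N\alpha^2},\qquad \mathbb P\big(\hat Z_N\ge Z/2\big)\le2N^{1/4}e^{-cn/w^2}.$$

The first bound is Chebyshev's inequality. The second follows from Markov's inequality and the subadditivity of $u^{3/4}$.

Thus, as $w\to\infty$, a bounded sample size suffices if and only if $n=O(w^2)$. If $w/\sqrt n\to\infty$, one run of the algorithm gives an asymptotically uniform matching and estimates $Z$ within a factor $1+o(1)$. If $w/\sqrt n\to0$, then $\mu$ and $\nu$ are asymptotically singular.

The upper bound comes from an estimate for a single step. At an unforced step, let $P(k)$ be the probability that the algorithm chooses column $k$, and let $Q(k)$ be the corresponding conditional probability under $\nu$. Write $P(\ge k)=\sum_{j\ge k}P(j)$.

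**Theorem 3.3.** *At every unforced step, whatever the earlier choices,*
$$\left|\frac{Q(k)}{P(k)}-1\right|\le\frac Cw\,P(\ge k)^{-1/3}.$$

The bound is uniform in the number of remaining rows. As that number grows, $Q$ tends to the almost-perfect probabilities of [17], so the theorem quantifies Tsao's remark. It also shows that part 1 of Theorem 3.1 survives relative errors $O(1/w)$ in computing $P$.

Finally, rebalancing cannot be omitted.

**Proposition 3.4.** *Suppose a top-down sampler makes the forced moves and, at each unforced step $i\le n-t$, gives every column probability at most $b/w$. Then $L\ge c_bn$ for $w\ge C_b$ and $n\ge10w$, where $c_b,C_b>0$ depend only on $b$ and $\kappa$. This applies to uniform choices, and to weights obtained by balancing the original matrix once.*

## 4. Residual graphs and their minors

From now on $w$ exceeds a large constant unless stated otherwise. Intervals are sets of integers, and $v(I)=\sum_{l\in I}v_l$.

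### 4.1. Gaps

At step $i$, renumber the unmatched rows $1,\dots,m$ and give column $j'$ the label $j+s-i+1$. The *residual graph* $\Gamma$ then has a set $\mathcal C$ of $m$ column labels, with
$$[w,m+s]\subseteq\mathcal C\subseteq[1,m+s].$$
Column $k$ is adjacent to the rows in $R_k=(k-w,k]\cap[1,m]$. Sums over columns always run over $\mathcal C$.

The $b$th column has its label in $[b,b+s]$, so $\Gamma$ has a perfect matching. The step is forced exactly when $1\in\mathcal C$. Assume $1\notin\mathcal C$. Then the adjacency matrix contains its three central diagonals, so it is fully indecomposable and every edge lies in a perfect matching. Its balancing has the form
$$P_{lk}=x_l/x(R_k),\qquad l\in R_k,$$
for a positive vector $x$.

For $i\le m$ define the *gap*
$$g_i=i-|\mathcal C\cap[1,i-1]|.$$
Then $g_{i+1}=g_i$ if $i\in\mathcal C$, and $g_{i+1}=g_i+1$ otherwise. Also $2\le g_i\le s+1$ for $i\ge2$, and $g_i=s+1$ for $i\ge w$.

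*Cut* $i\in[1,m-1]$ separates rows $i$ and $i+1$. It has a *lower corner*, the edge $(i,i)$, if $i\in\mathcal L=\mathcal C\cap[1,m-1]$. It has an *upper corner*, the edge $(i+1,i+w)$, if $i\in\mathcal U=[1,m-t-1]$. Put
$$z_i=\prod_{r\in\mathcal L,\ r<i}\frac{g_r}{g_r-1},\qquad\tau_i=\log z_i,\qquad\epsilon_i=\frac1{wg_i}+\frac{\mathbb I\{i\in\mathcal L\}}{g_i^2}.$$
For $k>m$, give $g_k,z_k,\tau_k$ their values at $m$. Induction gives, for $i\le m$,
$$\sum_{l\le i}z_l=g_iz_i,\qquad\sum_{k\ge i}\frac1{g_kz_k}=\frac1{z_i}.\tag{4.1}$$
So $B_{lk}=z_l/(g_kz_k)$, for $l\le k$, is doubly stochastic. It is the balancing of the staircase board obtained by dropping the constraint $k<l+w$.

Comparison with $\int_0^1u^{-\theta}du$ shows that every probability vector $b$ satisfies
$$\sum_kb(k)\,b(\ge k)^{-\theta}\le\frac1{1-\theta},\qquad0\le\theta<1.\tag{4.2}$$

**Lemma 4.1.**

1. *For $r\le i\le m$, $\ \tau_i-\tau_r\ge(i-r)/g_i-1$.*
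2. *$\sum_{r\le i}e^{-(\tau_i-\tau_r)/2}\le Cg_i$ and $\sum_{k\ge i}B_{ik}e^{(\tau_k-\tau_i)/2}\le2$.*
3. *$z(R_k)\asymp g_kz_k$. If $l\le l'\le\min(m,l+3t/4)$, then $\sum_{l'\le k<l+w}B_{l'k}\ge c$.*
4. *For $i\in\mathcal U$ put $\Delta_i=\tau_{i+w}-\tau_{i+1}$ and $M_i=1/B_{i+1,i+w}=g_{i+w}e^{\Delta_i}$. Then $M_i\ge cw\,e^{\Delta_i/2}$.*
5. *If $0\le l-r\le3w$, then $\sum_{r\le u<l}g_u\epsilon_u\le3+\tau_l-\tau_r$. Also $\sum_{|u-i|\le3w}g_u\epsilon_ue^{-|\tau_u-\tau_i|/2}\le C$.*

The *gradient* of a positive vector $v$ on the rows is
$$\gamma_i=\log(v_{i+1}/v_i)-(\tau_{i+1}-\tau_i).$$
It determines $v$ up to scale. Let $\gamma^*$ be the gradient of $x$.

Call $v$ *tame* if $v_l/v_r\asymp z_l/z_r$ whenever $|l-r|\le3w$. This holds if $\|\gamma\|_\infty=O(1/w)$, and it is preserved by convex combinations of gradients. For tame $v$, $l\in R_k$ and $|j-k|\le w$, Lemma 4.1(3) gives
$$\frac{v_l}{v(R_k)}\asymp B_{lk},\qquad\frac{v(R_j)}{v(R_k)}\asymp\frac{g_jz_j}{g_kz_k}.\tag{4.3}$$

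### 4.2. A recursion for minors

Let $G$ be obtained from $\Gamma$ by deleting at most $d$ columns and one fewer rows than columns. Set $x^G_l=Z(G-l)$ for rows $l$ of $G$, and $x^G_l=0$ for deleted rows. Let $\mathcal G_d$ be the set of such $G$ with $x^G\ne0$. Write $\gamma^G$ for the gradient of $x^G$ where it is defined. Deleted columns are written with a prime, as in $G-l-k'$.

Rows $r<l$ are interchangeable on their common neighbors, so
$$x^G_r\;\nu_{G-r}\big(l\text{ is matched into }[l,r+w)\big)=x^G_l\;\nu_{G-l}\big(r\text{ is matched into }[l,r+w)\big).\tag{4.4}$$
A side is read as zero if its graph has no perfect matching.

**Lemma 4.2.** *In an induced subgraph of a band graph with a perfect matching, the $a$th row is matched to the $b$th column with probability at most $1/(|a-b|+1)$. The corresponding entry of the balancing of $\Gamma$ obeys the same bound.*

**Lemma 4.3.** *Let $1\le d\le t/20$, $G\in\mathcal G_d$ and $v=x^G$. Let $r<l$ be rows of $G$.*

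1. *$v_r\le Cv_l$ if $l-r\le3w$.*
2. *$v([l-3w,l])\le C(g_l+d)v_l$.*
3. *Every row of $G$ with gap at least $4d$ has a positive entry. If $g_r\ge4d$ and $r,l$ are consecutive in $G$, then $|\log(v_l/v_r)|\le C(l-r)/g_r$.*
4. *For $i\in\mathcal L$ and a column $k\in(i,i+w)$,*
$$v(R_i\setminus R_k)\le C\,\frac{g_i+d}w\,\exp\Big(-c\,\frac{i+w-k}{g_i+d}\Big)\,v(R_k).$$

*These statements do not require $1\notin\mathcal C$. Parts 1, 2 and 4 also hold, with $d=1$, for $v=x$ and for every tame $v$.*

A cut $i$ is *intact* in $G$ if none of the rows $i,i+1$ and the columns $i,i+w$ has been deleted. It is *$d$-regular* if in addition $g_i\ge30d$.

**Proposition 4.4.** *Let $d\le t/30$, $G\in\mathcal G_d$, and let $i$ be $d$-regular. Then*
$$x^G_{i+1}/x^G_i=(1-q)/(1-p),$$
*where $p=0$ if $i\notin\mathcal L$, $q=0$ if $i\notin\mathcal U$, and otherwise*
$$\frac1p=g_i+\beta+\sum_k\frac{x^{G_k}(R_i\setminus R_k)}{x^{G_k}(R_k)},\qquad\frac1q=t+1+\beta'+\sum_k\frac{x^{G'_k}(R_{i+w}\setminus R_k)}{x^{G'_k}(R_k)}.\tag{4.5}$$
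*Here $|\beta|,|\beta'|\le d$, the sums run over the columns of $G$ in $(i,i+w)$, and $G_k,G'_k\in\mathcal G_{d+2}$.*

*Proof.* By (4.4), the first formula holds with $p$ the probability of the lower corner in $G-(i+1)$ and $q$ the probability of the upper corner in $G-i$. Both graphs have perfect matchings by Lemma 4.3(3).

Let $i\in\mathcal L$. Put $H=G-(i+1)$, $H'=H-i-i'$ and $G_k=H'-k'$. Expanding the permanents gives
$$Z(H')=x^{G_k}(R_k)\ \text{ for every }k,\qquad Z(H)=Z(H')+\sum_kx^{G_k}(R_i).$$
If $Z(H')=0$, then some $x^{G_k}$ is nonzero. Lemma 4.3(3), applied to a surviving row among the last $d+2$ of $R_k$, then gives $x^{G_k}(R_k)>0$, a contradiction. So $Z(H')>0$ and $1/p=Z(H)/Z(H')$.

The ratio $x^{G_k}(R_i\cap R_k)/Z(H')$ is the $\nu_{H'}$-probability that column $k$ is matched to a row before $i$. The sum of these probabilities is the number of rows of $H'$ before $i$ minus the number of columns before $i$. This equals $g_i-1+\beta$, which proves the formula for $p$.

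For $q$, take $H=G-i$, $H'=H-(i+1)-(i+w)'$ and $G_k'=H'-k'$. The corresponding sum is the number of columns of $H'$ before $i+w$ minus the number of rows before $i+1$. This equals $t+\beta'$. ∎

### 4.3. The corner map

Let $v$ have gradient $\gamma$. Define $p_i(\gamma)$ and $q_i(\gamma)$ by (4.5), with $\beta=\beta'=0$, with every minor vector replaced by $v$, and with the sums over all of $\mathcal C\cap(i,i+w)$. They are zero when the corner is absent. Set
$$\Phi(\gamma)_i=\log\frac{1-q_i(\gamma)}{1-p_i(\gamma)}-(\tau_{i+1}-\tau_i).$$
The set $R_i\setminus R_k$ precedes $R_k$, and $R_{i+w}\setminus R_k$ follows it. Hence each term of the sum for $1/p_i$ is nonincreasing in every coordinate of $\gamma$, and each term for $1/q_i$ is nondecreasing. So $\Phi$ is order preserving.

This map is closely related to one Sinkhorn iteration. Put
$$\sigma_k(l)=\frac{v_l}{v(R_k)},\qquad\frac1{v'_l}=\sum_{k:\,l\in R_k}\frac1{v(R_k)},\qquad\omega_l(k)=\frac{v'_l}{v(R_k)}\qquad(l\in R_k).$$
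Let $\bar p_i=\omega_i(i)$ and $\bar q_i=\omega_{i+1}(i+w)$, again zero when the corner is absent. Then $v'_{i+1}/v'_i=(1-\bar q_i)/(1-\bar p_i)$. Define the *flux*
$$F_i(\gamma)=i-\sum_k\sigma_k([1,i]).$$
Counting columns gives
$$\sum_{k\ge i}\sigma_k([1,i])=g_i-F_i,\qquad\sum_{k\le i+w}\sigma_k((i,m])=t+1+F_i\quad(i\in\mathcal U).$$
Now $1/\bar p_i=\sum_{i\le k<i+w}v(R_i)/v(R_k)$ and $1/\bar q_i=\sum_{i<k\le i+w}v(R_{i+w})/v(R_k)$. Splitting each numerator along $R_k$ yields
$$\frac1{p_i(\gamma)}=\frac1{\bar p_i}+F_i,\qquad\frac1{q_i(\gamma)}=\frac1{\bar q_i}-F_i.\tag{4.6}$$
For $v=x$ the flux vanishes and $v'=x$. Therefore $\Phi(\gamma^*)=\gamma^*$.

By Lemma 4.3(4), the first sum in (4.5) is $O((g_i+d)^2/w)$. Also $q\le2/t$. Hence there is a constant $A=A(\kappa)$ such that
$$|\gamma^*_i|\le\frac Aw,\qquad|\gamma^G_i|\le\frac Aw+Cd\,\epsilon_i\quad\text{at $d$-regular cuts},\tag{4.7}$$
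the second bound holding for $G\in\mathcal G_d$ and $d\le t/25$, by the same proof as Proposition 4.4.

Call $\gamma$ *admissible* if $\|\gamma\|_\infty\le A/w$. For admissible $\gamma$ the same argument gives $\|\Phi(\gamma)\|_\infty\le C/w$. Moreover, (4.1), (4.3) and Lemma 4.1 give
$$v'\asymp v,\quad\omega_l(k)\asymp B_{lk},\quad|F_i|\le Cg_i,\quad\bar p_i\asymp\frac1{g_i}\ (i\in\mathcal L),\quad\bar q_i\asymp\frac1{M_i}\le\frac Cw\ (i\in\mathcal U).\tag{4.8}$$

## 5. Correlation decay

This section shows that the Sinkhorn vector approximates the minors.

**Proposition 5.1.** *If $G\in\mathcal G_2$, then $|\gamma^G_i-\gamma^*_i|\le C\epsilon_i$ at every $2$-regular cut.*

### 5.1. Envelopes

The first lemma passes from gradients to sums.

**Lemma 5.2.** *There is a constant $K$ with the following property. Let $G\in\mathcal G_d$ with $d\le t/20$, and let $D\ge30d$. Let $v$ have an admissible gradient $\gamma$ with $|\gamma^G_i-\gamma_i|\le D\epsilon_i$ at all $d$-regular cuts. If $j,k\in\mathcal C$, $|j-k|\le w$, $g=\min(g_j,g_k)\ge KD$ and $I\subseteq R_j$, then*
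$$\left|\frac{x^G(I)}{x^G(R_k)}-\frac{v(I)}{v(R_k)}\right|\le\frac{CD}g\,e^{|\tau_j-\tau_k|/4}\,\frac{g_jz_j}{g_kz_k}.$$

For $G\in\mathcal G_d$, let $\hat\gamma^{G,d}_i$ be $\gamma^G_i$ truncated to $[-A/w,A/w]$ at $d$-regular cuts, and let it be $\gamma^*_i$ elsewhere. Let $\gamma^+_d$ and $\gamma^-_d$ be the coordinatewise maximum and minimum of $\gamma^*$ and all the $\hat\gamma^{G,d}$ with $G\in\mathcal G_d$. Both envelopes are admissible.

**Lemma 5.3.** *If $d\le t/30$, $G\in\mathcal G_d$ and $i$ is $d$-regular, then*
$$\Phi(\gamma^-_{d+2})_i-Cd\,\epsilon_i\le\gamma^G_i\le\Phi(\gamma^+_{d+2})_i+Cd\,\epsilon_i.$$

### 5.2. Contraction of the flux

Differentiation gives
$$\frac{\partial F_i}{\partial\gamma_r}=\sum_k\sigma_k([1,i\wedge r])\,\sigma_k((i\vee r,m])\ge0.$$
Let $E_{ir}$ be this quantity for $v=z$. For every tame $v$ it is $\asymp E_{ir}$. It vanishes for $|i-r|\ge w$, and (4.1) gives $E_{ir}\le Cg_re^{-|\tau_i-\tau_r|}$. By Lemma 4.1(5),
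$$\sum_rE_{ir}\epsilon_r\le C.\tag{5.1}$$

Call $\gamma$ *one-sided* if it is admissible and either $\gamma\ge\gamma^*$ or $\gamma\le\gamma^*$.

**Lemma 5.4.** *If $\gamma$ is one-sided, then $\|F(\Phi(\gamma))\|_\infty\le(1-c)\|F(\gamma)\|_\infty+C$.*

*Proof.* Write $F=F(\gamma)$. All coordinates of $F$ and $F(\Phi(\gamma))$ have the sign of $\gamma-\gamma^*$. Let $\gamma'$ be the gradient of $v'$, and let $\sigma'_k$ be its column laws. Fix a cut $i$ and put
$$\psi(l)=\sum_k\omega_l(k)\,\sigma'_k([1,i]),\qquad S_r=\psi(r)-\psi(r+1).$$
The laws $\omega_l$ increase stochastically with $l$, and $\sigma'_k([1,i])$ is nonincreasing in $k$. The total variation distance between $\omega_r$ and $\omega_{r+1}$ is at most $\bar p_r+\bar q_r$. So
$$0\le S_r\le\bar p_r+\bar q_r\le C/g_r,\qquad\sum_rS_r\le1.$$

Let $a_l=\sum_k\sigma_k(l)=v_l/v'_l$. Then $\sum_l\psi(l)=i$ and $\sum_la_l\omega_l(k)=1$. Summation by parts gives
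$$F_i(\gamma')=\sum_l(1-a_l)\psi(l)=\sum_rS_rF_r.$$

By (4.6) and (4.8), $p_r(\gamma)\ge c\bar p_r$ and $q_r(\gamma)\ge c\bar q_r$. Hence $\gamma'_r-\Phi(\gamma)_r$ has the sign of $F_r$ and has absolute value at least $c(\bar p_r+\bar q_r)^2|F_r|$. Integrating the derivative of $F_i$ between these two tame gradients gives
$$|F_i(\Phi(\gamma))|\le\sum_r\big[S_r-cE_{ir}(\bar p_r+\bar q_r)^2\big]\,|F_r|.\tag{5.2}$$

If $\psi(1)\le7/8$ or $\psi(m)\ge1/8$, then $\sum_rS_r\le7/8$ and the lemma follows. Otherwise let $J$ be the set of cuts with $\psi(r)\ge1/4$ and $\psi(r+1)\le3/4$. Then $S(J)\ge1/2$.

By (4.8), $E_{ir}\asymp\sum_{l>r}\psi(l)$ for $r\ge i$, and $E_{ir}\asymp\sum_{l\le r}(1-\psi(l))$ for $r\le i$. Let $r\in J$, with $g_r$ at least a large constant $C_0$. The increments of $\psi$ are $O(1/g_r)$ within distance $g_r/2$ of $r$. So $\psi\le7/8$ on $cg_r$ rows up to $r$, and $\psi\ge1/8$ on $cg_r$ rows after $r$. The former rows exist because $r\ge g_r$, and the latter because $\psi(m)<1/8$. Thus $E_{ir}\ge cg_r$.

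Split $J$ into three parts, using a small constant $\delta$.

- On $J_1=\{r\in J:g_r<C_0\}$, (4.8) gives $|F_r|\le C$.
- On $J_2=\{r\in J\setminus J_1:g_r(\bar p_r+\bar q_r)\ge\delta\}$, the bracket in (5.2) is at most $(1-c\delta)S_r$.
- The rest, $J_3$, is disjoint from $\mathcal L$ by (4.8). Its cuts therefore have distinct gaps, and $S_r\le\min(C/w,\delta/g_r)$ there. So $S(J_3)\le C\sum_{g\le s+1}\sqrt{\delta/(wg)}\le C\sqrt\delta\le1/4$.

Hence $S(J_1\cup J_2)\ge1/4$, and the lemma follows from (5.2). ∎

**Lemma 5.5.** *If $\gamma$ is one-sided, then $|\Phi(\gamma)_i-\gamma^*_i|\le C\|F(\gamma)\|_\infty\,\epsilon_i$.*

*Proof of Proposition 5.1.* Let $\phi_d=\max_\pm\|F(\gamma^\pm_d)\|_\infty$, which is at most $Cw$. Lemma 5.3 gives
$$\gamma^*\le\gamma^+_d\le\max\big(\gamma_d^+,\Phi(\gamma^+_{d+2})\big)\le\Phi(\gamma^+_{d+2})+Cd\,\epsilon,$$
and the maximum is the gradient of a tame vector. The same holds for $\gamma^-_d$ with the inequalities reversed. By (5.1) and Lemma 5.4,
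$$\phi_d\le(1-c)\phi_{d+2}+Cd\qquad(d\le t/30).$$
Iterating yields $\phi_4\le C+Cw(1-c)^{t/100}\le C$. Now apply Lemma 5.3 with $d=2$, followed by Lemma 5.5. ∎

## 6. Analysis of the sampler

### 6.1. The upper bound

For columns $j<k$ with $j\le\min(m,w)$, let $G=\Gamma-1-j'-k'$ and put
$$\theta^Q_{jk}=\frac{x^G(R_j\cap R_k)}{x^G(R_k)},\qquad\theta^P_{jk}=\frac{x(R_j\cap R_k)}{x(R_k)}.$$
The first is the probability, in $\Gamma-1-j'$, that column $k$ is matched to a row at most $j$. The second is $\sum_{l\le j}P_{lk}$. Each therefore sums over $k>j$ to $g_j-1$. For $k\le w$ they equal $Q(k)/Q(j)$ and $P(k)/P(j)$. The hazard rates of $Q$ and $P$ thus have the same form:
$$h^Q_j:=\frac{Q(j)}{Q(\ge j)}=\frac1{g_j-n^Q_j},\qquad n^Q_j=\sum_{w<k<j+w}\theta^Q_{jk},\tag{6.1}$$
and likewise for $P$. In particular both hazards are at least $1/g_j$. So for columns $j\le k\le w$,
$$\frac{P(\ge k)}{P(\ge j)}\le\frac{z_j}{z_k},\qquad P(\ge k),\ Q(\ge k)\le\frac1{z_k}.\tag{6.2}$$

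*Proof of Theorem 3.3.* If $w$ is bounded, then $x_{i+1}/x_i\le1/(1-1/g_i)\le2$ at lower corners and $x_{i+1}/x_i\le1$ elsewhere. So $P(k)\ge2^{-w}$ and there is nothing to prove. If $m\le t+1$, then $n^Q_j=n^P_j=0$, and the columns $k\ge m$ have identical neighborhoods, so $P=Q$.

Assume now that $w$ is large and $m\ge t+2$. By (6.2) it suffices to prove
$$|Q(k)/P(k)-1|\le Cz_k^{1/3}/w.\tag{6.3}$$
By (4.3) and (6.2), $Q(k)/P(k)\le Cg_k\le Cw$. This settles the case $z_k\ge w^6$, so assume $\tau_k<6\log w$.

Let $j\le t/4$ and $w<k<j+w$ be columns. The set $R_k$ contains at least $t/2$ rows after $j$. Lemma 4.3(1) and (2) give the first of the bounds
$$\theta^Q_{jk},\ \theta^P_{jk}\le Cg_j/w,\qquad|\theta^Q_{jk}-\theta^P_{jk}|\le C/w.\tag{6.4}$$
The second follows from the first if $g_j$ is bounded. Otherwise Proposition 5.1 and Lemma 5.2 bound the difference by $Ce^{-3(\tau_k-\tau_j)/4}/g_k$. This is $O(1/w)$, since $\tau_k-\tau_j\ge t/(2g_k)-1$.

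Take $T=\lfloor\delta_0w\rfloor\le t/4$, with $\delta_0$ a small constant. For $j\le T$, (6.4) gives $n^Q_j,n^P_j\le g_j/4$ and $|n^Q_j-n^P_j|\le Cj/w$. Lemma 4.1(1) gives $j/g_j\le2+\tau_j$. Therefore
$$\Big|\log\frac{h^Q_j}{h^P_j}\Big|\le\frac{C(1+\tau_j)}w,\qquad\Big|\log\frac{1-h^Q_j}{1-h^P_j}\Big|\le\frac{C(1+\tau_j)}{wg_j}.$$
For $k\le T$, summing gives $|\log(Q(k)/P(k))|\le C(1+\tau_k)^2/w$, which implies (6.3).

For $k>T$, let $j_0$ be the first column after $T$. The same summation gives
$$Q(\ge j_0)/P(\ge j_0)=1+O\big((1+\tau_{j_0})^2/w\big).$$
Lemma 4.1(1) gives $g_{j_0}\ge cw/(1+\tau_{j_0})$, which is large. Proposition 5.1 and Lemma 5.2 then show that every column $j\in[j_0,w]$ satisfies
$$\frac{Q(j)}{P(j)}=\frac{Q(j_0)}{P(j_0)}\Big(1+O\big((z_j/z_{j_0})^{1/4}/g_{j_0}\big)\Big).$$
Average this over $P(\,\cdot\mid\ge j_0)$, using (6.2) and (4.2). The result is that $Q(j_0)/P(j_0)$ and $Q(\ge j_0)/P(\ge j_0)$ agree up to a factor $1+O(1/g_{j_0})$. Taking $j=k$ gives
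$$|Q(k)/P(k)-1|\le C(1+\tau_k)^2z_k^{1/4}/w,$$
which implies (6.3). ∎

*Proof of Theorem 3.1, part 1.* By Theorem 3.3 and (4.2), every step satisfies
$$\sum_kP(k)\big(Q(k)/P(k)-1\big)^2\le C/w^2.\tag{6.5}$$
Since $\rho$ is the product of the ratios $Q/P$ along the path, successive conditioning gives $\mathbb E_\mu\rho^2\le(1+C/w^2)^n$. ∎

### 6.2. The lower bound

The error of order $1/w$ is real: balancing underweights the columns that are about to expire. Let $\delta>0$ be small, and let $\Lambda$ be the set of labels in $[\delta w/2,\delta w]$. Constants below do not depend on $\delta$, and $w$ is large in terms of $\delta$. Call $\Gamma$ *sparse* if
$$|\mathcal C\cap[1,r]|\le4r^2/s\qquad\text{for all }r\ge\delta^2w.$$
Put $\mathcal H=1-\sum_k\sqrt{P(k)Q(k)}$, which is zero at a forced step.

**Lemma 6.1.** *If $\delta$ is small enough, $\Gamma$ is sparse and $m\ge3w$, then $\mathcal H\ge cw^{-2}\,(Q(\Lambda)-C/w)$.*

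*Proof.* At a forced step $Q(\Lambda)=0$, so assume $1\notin\mathcal C$. Sparseness and monotonicity of the gaps give $g_r\ge cr$ on $[\delta^2w,2w]$. A dyadic block $[a,2a)$ in this range contributes $O(a/w)$ to $\tau$ and $O(1/w)$ to $\sum\epsilon_r$. So on this range the entries of $x$ are comparable, and
$$\sum_r\epsilon_r\le C\log(1/\delta)/w.$$

Fix a column $j\in\Lambda$. Let $k=u+w$ with $\delta^2w\le u<j$, and let $G=\Gamma-1-j'-k'$. Every cut in $(u,k)$ other than $j$ is $2$-regular.

Column $j$ is absent from $G$, so (4.4) gives $x^G_{j+1}\le x^G_j$. On the other hand, (4.7) gives $\log(x_{j+1}/x_j)\ge1/j-A/w$. By Proposition 5.1, for $u<l\le j<l'\le k$,
$$\log\frac{x^G_l/x_l}{x^G_{l'}/x_{l'}}\ge\frac1j-\frac{C\log(1/\delta)}w\ge\frac1{2j}.$$
Thus the odds $\theta^Q_{jk}/(1-\theta^Q_{jk})$ exceed the odds for $P$ by a factor at least $1+1/(2j)$. Both probabilities are at most $1/4$ by (6.4). Hence
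$$\theta^Q_{jk}-\theta^P_{jk}\ge\frac{\theta^P_{jk}}{4j}\ge\frac{c(j-u)}{jw}.$$

Sum over $u$, using (6.4) for the terms with $u<\delta^2w$. This gives $n^Q_j-n^P_j\ge c\delta-C\delta^2\ge c\delta/2$. Since $g_j\le\delta w$, (6.1) yields $h^Q_j/h^P_j\ge1+c/w$.

Finally, telescoping gives
$$\mathcal H=\sum_j\sqrt{P(\ge j)Q(\ge j)}\,\Big[1-\sqrt{h^P_jh^Q_j}-\sqrt{(1-h^P_j)(1-h^Q_j)}\Big].$$
The bracket is at least $\frac12\big(\sqrt{h^Q_j}-\sqrt{h^P_j}\big)^2$. Therefore $\mathcal H\ge cw^{-2}\sum_{j\in\Lambda}\sqrt{P(j)Q(j)}$. The last sum is at least $Q(\Lambda)-\|P-Q\|_1$, and $\|P-Q\|_1\le C/w$ by (6.5). ∎

Let $\mathcal F_i$ be generated by the choices made before step $i$.

**Lemma 6.2.** *Let $2w<i\le n-3w$. Under $\nu$, conditionally on $\mathcal F_{i-2w}$, the residual graph at step $i$ satisfies $\mathbb E\,Q(\Lambda)\ge c\delta$. Moreover $|\mathcal C\cap[1,r]|$ is stochastically dominated by a $\mathrm{Binomial}(r,\min(1,2r/s))$ variable.*

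*Proof.* Work in the residual graph $\Gamma_0$ of step $i-2w$. There row $i$ has number $l=2w+1$, and the label $r$ of step $i$ becomes $k=2w+r$. For $r\le w$, the edge $(l,k)$ has probability $x^G_l/x^G(R_k)$, where $G=\Gamma_0-k'$. All gaps on $R_k$ equal $s+1$, so this probability is $\asymp1/w$ by Lemma 4.3(3). This proves the first claim.

For the second, reveal the partners of the columns of $\Gamma_0$ from left to right. When column $k=2w+r$ is reached, it is the first remaining column, and exactly $s+1$ rows up to $k$ are unmatched. It is still present at step $i$ only if its partner lies in $(k-r,k]$. Such a row has rank at least $s+2-r$. By Lemma 4.2, the conditional probability of this event is at most $r/(s+2-r)\le2r/s$ when $r\le s/2$. ∎

*Proof of Theorem 3.1, part 2.* Fix $\delta$ as in Lemma 6.1, and let $\mathcal H_i$ be the value of $\mathcal H$ at step $i$. By Lemma 6.2 and Chernoff's bound, the residual graph fails to be sparse with conditional probability at most $we^{-c\delta^4w}$. So for large $w$ and $2w<i\le n-3w$,
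$$\mathbb E_\nu[\mathcal H_i\mid\mathcal F_{i-2w}]\ge c/w^2.$$
Also $\mathcal H_i\le C/w^2$ by (6.5). Hence $\mathbb E_\nu[e^{-2w\mathcal H_i}\mid\mathcal F_{i-2w}]\le1-c/w$.

Let $\Sigma$ be the sum of $\mathcal H_i$ over these steps, of which there are at least $n/2$. Split $\Sigma$ into residue classes modulo $2w$. Hölder's inequality, followed by successive conditioning within each class, gives
$$\mathbb E_\nu e^{-\Sigma}\le e^{-cn/w^2}.$$

At each step the conditional mean of $\sqrt{P/Q}$ under $\nu$ is $1-\mathcal H_i\le e^{-\mathcal H_i}$. Therefore $\mathbb E_\nu[\rho^{-1/2}e^\Sigma]\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\mu\rho^{3/4}=\mathbb E_\nu\rho^{-1/4}\le\big(\mathbb E_\nu e^{-\Sigma}\big)^{1/2}\le e^{-cn/(2w^2)}.$$
The bounds on $L$ follow from Jensen's inequality, since $-4\log\mathbb E_\nu\rho^{-1/4}\le L\le\log\mathbb E_\nu\rho$. ∎

*Proof of Proposition 3.4.* At the steps covered by Lemma 6.2, the mean true mass of $\Lambda$ is at least $c\delta$. The mean proposal mass is at most $(b/w)\cdot2(\delta w)^2/s\le Cb\delta^2$. Choose $\delta$ small in terms of $b$. By Pinsker's and Jensen's inequalities, each such step then contributes at least $c\delta^2$ to $L$.

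An unforced step $i\le n-t$ has $t+1$ available columns, so uniform choices satisfy the hypothesis. In the original graph every column has gap $s+1$, so (4.3) shows that all nonzero entries of its balancing are $\asymp1/w$. Those weights therefore satisfy the hypothesis as well. ∎

## 7. Conclusions and future work

On wide bands, rebalancing lowers the Kullback–Leibler divergence from order at least $n$ to order $n/w^2$, and this order is exact.

The constants obtained here are not explicit. It is natural to expect that $w^2L/n$ converges when $s/t$ converges and $1\ll w\ll n$, but this has not been proved. The regime $s/t\to0$ or $\infty$ also remains open, as do orders other than top-down. The identities behind Proposition 4.4 use only the monotone shape of the board, so they may be useful for general monotone graphs.

## 8. Appendix

### 8.1. Proof of Lemma 4.1

At most $g_i$ of the cuts in $[r,i)$ lie outside $\mathcal L$, and each of the others adds at least $1/g_i$ to $\tau$. This proves part 1 and the first half of part 2. The second half follows from (4.2), because $\sum_{j\ge k}B_{ij}\le z_i/z_k$.

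For part 3, (4.1) gives $z([1,l-1])\le(1-\frac1{s+1})z([1,l])$. The set $R_k$ contains either all of $[1,k\wedge m]$ or its last $t+1$ elements, so $z(R_k)\asymp g_kz_k$.

Every hazard rate of the row $B_{l'\cdot}$ is at least $1/(s+1)$. The range $[l',l+w)$ contains either all columns from $l'$ on or at least $t/4$ of them, because column $l+w-1$, if present, has rank $l+t$. This completes part 3.

Part 4 follows from $\Delta_i\ge t/g_{i+w}-1$. Part 5 follows from $g_u\epsilon_u\le1/w+\tau_{u+1}-\tau_u$ and $\tau_{u+1}-\tau_u\le\log2$. ∎

### 8.2. Proof of Lemma 4.2

Let $(l,k)$ be the edge, and suppose $b\ge a$; the other case is symmetric. Every perfect matching has at least $b-a+1$ edges $(l_1,k_1)$ with $l_1\ge l$ and $k_1\le k$. For each of them, $(l,k_1)$ and $(l_1,k)$ are also edges.

Given a matching that contains $(l,k)$, together with such an edge of it, exchange the partners of $l$ and $l_1$. This map is injective, which gives the bound.

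For the balancing, the same rectangle has mass at least $b-a+1$. Sum the identity $P_{lk}P_{l_1k_1}=P_{lk_1}P_{l_1k}$ over it. The right side sums to at most $1$. ∎

### 8.3. Proof of Lemma 4.3

Let $l-r\le t/4$. Row $l$ has at most $l-r$ neighbors with labels at least $r+w$. In $G-r$, the rank of each exceeds that of row $l$ by at least $t+1-d-(l-r)\ge t/2$. Lemma 4.2 and (4.4) give
$$\Big(1-\frac{2(l-r)}t\Big)v_r\le v_l\;\nu_{G-l}(r\text{ is matched to a column}\ge l)\le v_l.\tag{8.1}$$
Chaining over consecutive rows proves part 1. It also shows that the last row of $G$ has a positive entry.

The probabilities in (8.1) sum over $r<l$ to at most $g_l-1+d$. So $v([l-t/4,l])\le2(g_l+d)v_l$. If there are earlier rows, this interval contains at least $t/5$ rows of $G$. Part 1 then extends the bound to $[l-3w,l]$, which proves part 2.

For part 3, consecutive rows satisfy $l-r\le d$. In $G-l$, the rank of row $r$ exceeds that of any column in $[r,l)$ by at least $g_r-2d\ge g_r/2$. Lemma 4.2 and (4.4) give
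$$v_r\ge\big(1-2(l-r)/g_r\big)v_l.$$
Positivity therefore propagates upward from the last row, and (8.1) supplies the opposite inequality.

For part 4, let $u=k-w$, which may be assumed positive. Put $V_l=v((i-w,l])$, so that $v(R_i\setminus R_k)=V_u$. By part 2,
$$V_{l-1}\le\big(1-c/(g_i+d)\big)V_l$$
for every row $l\in(u,i]$ of $G$. With $u_1=\min(i,u+\lfloor t/4\rfloor)$, this gives $V_u\le Ce^{-c(i-u)/(g_i+d)}V_{u_1}$.

Let $l$ be the first row of $G$ with $l\ge u_1$. Part 2 gives $V_{u_1}\le C(g_i+d)v_l$. The set $R_k\supseteq(u,u+t+1]$ contains at least $t/2$ rows of $G$ from $l$ on, so part 1 gives $v(R_k)\ge cwv_l$. This proves part 4.

For $v=x$, identity (4.4) holds with the rows of the balancing in place of the probabilities, so the same proof applies. For tame $v$, parts 1 and 2 follow from (4.1), and part 4 used nothing else. ∎

### 8.4. Proof of Lemma 5.2

Put $\eta_u=D\epsilon_u+C\,\mathbb I\{u\text{ not intact}\}/g_u$. At most $4d$ cuts are not intact. Let $r<l\le r+3w$ be rows of $G$ with $g_r\ge D$. The hypothesis, Lemma 4.3(3) and Lemma 4.1(5) give
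$$\Big|\log\frac{x^G_l/x^G_r}{v_l/v_r}\Big|\le\xi(r,l):=\sum_{r\le u<l}\eta_u\le\frac{CD}{g_r}(1+\tau_l-\tau_r).\tag{8.2}$$
Choose $K_1\ge1$ so that $\xi(r,l)\le(1+\tau_l-\tau_r)/8$ when $g_r\ge K_1D$. Take $K$ much larger than $K_1$.

Let $l=l_j$ be the last row of $G$ in $R_j$. It lies within $d$ of $j\wedge m$, so $g_l\asymp g_j$ and $z_l\asymp z_j$. The key estimate is
$$\sum_{r\in R_j}\big|x^G_r/x^G_l-v_r/v_l\big|\le CD,\tag{8.3}$$
with $C$ independent of $K$.

Deleted rows contribute $O(d)$ to this sum. Rows with $g_r<K_1D$ contribute $O(K_1D)$, by Lemma 4.3(2) at the first row of $G$ with gap at least $K_1D$, followed by Lemma 4.3(1). By (8.2) and Lemma 4.1(2) and (5), the remaining rows contribute at most
$$C\sum_re^{-(\tau_l-\tau_r)/2}\xi(r,l)\le C\sum_{l-w<u<l}\eta_ug_ue^{-(\tau_l-\tau_u)/2}\le CD.$$
This proves (8.3).

Applying (8.3) to both $j$ and $k$ gives
$$\frac{x^G(I)}{x^G(R_k)}=\frac{x^G_{l_j}}{x^G_{l_k}}\cdot\frac{v(I)/v_{l_j}+O(D)}{v(R_k)/v_{l_k}+O(D)}.$$
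Here $v(I)/v_{l_j}\le Cg_j$, and $v(R_k)/v_{l_k}\asymp g_k\ge KD$. By (8.2), the first factor equals $v_{l_j}/v_{l_k}\asymp z_j/z_k$ times
$$1+O\Big(\frac Dg\,(1+|\tau_j-\tau_k|)\,e^{|\tau_j-\tau_k|/8}\Big).$$
The lemma follows. ∎

### 8.5. Proof of Lemma 5.3

Let $K_2$ be a large constant. If $g_i<K_2d$, then $1/w\le K_2d\,\epsilon_i$, and the claim follows from (4.7). So assume $g_i\ge K_2d$.

Modify (4.5) in three ways:

- Replace each minor vector by the vector whose gradient is the corresponding $\hat\gamma^{\,\cdot\,,d+2}$.
- Drop $\beta$ and $\beta'$.
- Add terms for the deleted columns, computed from $x$.

Call the resulting values $\hat p$ and $\hat q$. By termwise monotonicity, the gradient they define lies between $\Phi(\gamma^-_{d+2})_i$ and $\Phi(\gamma^+_{d+2})_i$. It therefore suffices to show that $|p-\hat p|+|q-\hat q|\le Cd\,\epsilon_i$. By (4.7), Lemma 5.2 applies to each replacement with $D=Cd$.

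For a lower corner, each deleted column contributes $O(1)$. By Lemma 4.1(2),
$$|1/p-1/\hat p|\le Cd+Cd\sum_kB_{ik}e^{(\tau_k-\tau_i)/4}\le Cd.$$
Hence $|p-\hat p|\le Cd/g_i^2$.

For an upper corner, note that $g_{i+w}z_{i+w}/(g_kz_k)=M_iB_{i+1,k}$ and $B_{i+1,k}\le1/g_i$. Lemma 5.2 gives
$$|1/q-1/\hat q|\le Cd\,e^{\Delta_i/4}M_i/g_i.$$
Each of the at most $w$ ratios $x^{G'_k}(R_{i+w})/x^{G'_k}(R_k)$ exceeds the corresponding term of (4.5) by at most $1$. Their sum is therefore at most $C/q$.

Lemma 5.2, with the two columns exchanged, bounds each ratio below by $ce^{-\Delta_i/4}M_iB_{i+1,k}$. By Lemma 4.1(3), the entries $B_{i+1,k}$ over the surviving columns sum to at least $c-d/g_i\ge c/2$. Thus $q\le Ce^{\Delta_i/4}/M_i$. In the same way (4.3) gives $\hat q\le C/M_i$. By Lemma 4.1(4),
$$|q-\hat q|\le\frac{Cd\,e^{\Delta_i/2}}{g_iM_i}\le\frac{Cd}{wg_i}.\qquad∎$$

### 8.6. Proof of Lemma 5.5

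Put $\phi=\|F(\gamma)\|_\infty$, $\eta=|\gamma-\gamma^*|$ and $\tilde g_r=\min(g_r,m-r)$. Since $\gamma$ is one-sided, $\sum_rE_{ir}\eta_r\le C\phi$ for every $i$.

A *cell* is an interval of at most $t/4$ cuts on which $\tau$ varies by at most $1$. For $r\le i$ in one cell,
$$E_{ri}\ge c\,g_r\tilde g_i/g_i.\tag{8.4}$$
To see this, take $v=z$, $K_3=8(\kappa+1)$ and $h=\lceil\tilde g_i/K_3\rceil$. Let $l$ be one of the last $\lceil g_r/K_3\rceil$ rows up to $r$. Then $z_l\asymp z_{i+h}$ and $i+h-l\le3t/4$. By Lemma 4.1(3), the entries $\sigma_k(l)$ over columns $k\in[i+h,l+w)$ sum to at least $c$. For each such column, (4.1) gives
$$\sigma_k((i,m])\ge h/(g_i+h)\ge c\tilde g_i/g_i.$$
Summing over $l$ proves (8.4).

Split a cell $I$ into the initial part where $g_r\le m-r$ and the remainder. On the first part, use the flux at its last cut. On the second, use the flux at its first cut $i$, noting that $g_r\le g_i+(m-i)\le2g_i$ there. In both cases (8.4) gives a coefficient at least $c\tilde g_r$. Therefore
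$$\sum_{r\in I}\tilde g_r\eta_r\le C\phi\qquad\text{for every cell }I.\tag{8.5}$$

Now let $j\le k\le j+w$ be columns. For tame $v$, the derivative of $\log(v(R_k)/v(R_j))$ in $\gamma_r$ is $\sigma_k((r,m])-\sigma_j((r,m])$. It is nonnegative and vanishes unless $j-w<r<k$. It is at most
$$\sigma_k((r,m])\,\sigma_j([1,r])\le C\,\frac{\tilde g_r}{g_r}\cdot\frac{g_r}{g_j}\,e^{-(\tau_j-\tau_r)^+}.$$
An interval of length $O(w)$ on which $\tau$ varies by $a$ is a union of $O(1+a)$ cells. So (8.5) gives
$$\Big|\log\frac{v(R_j)}{v(R_k)}-\log\frac{x(R_j)}{x(R_k)}\Big|\le\frac{C\phi\,(1+\tau_k-\tau_j)}{g_j}.$$

Write $p^*_i=p_i(\gamma^*)$ and $q^*_i=q_i(\gamma^*)$. Insert the last bound into the sums for $1/\bar p_i$ and $1/\bar q_i$, and use (4.3) and Lemma 4.1(2). This yields
$$|1/\bar p_i-1/p^*_i|\le C\phi,\qquad|1/\bar q_i-1/q^*_i|\le C\phi\,M_i(1+\Delta_i)/g_i.$$
By (4.8) and Lemma 4.1(4), $|\bar p_i-p^*_i|+|\bar q_i-q^*_i|\le C\phi\,\epsilon_i$.

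Finally, monotonicity and (4.6) place $p_i(\gamma)$ between $p^*_i$ and $\bar p_i$, and $q_i(\gamma)$ between $q^*_i$ and $\bar q_i$. The values $p_i(\gamma),q_i(\gamma),p_i^*,q_i^*$ are all at most $1/2$, so the lemma follows. ∎
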